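# Relaxed Projection Methods beyond Opial's Condition for Variational Inequality and Nonexpansive Fixed Point Problems in a Class of Banach Spaces Containing $H^p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banach space algorithms for common solutions of variational inequality and fixed point problems are usually stated for relatively nonexpansive mappings, since a value of an ordinary nonexpansive mapping confines its fixed points only to a nonconvex region. We show how to obtain half-spaces from two values and the second derivative of the norm. We work in a separable, uniformly convex and uniformly smooth space. The data are a continuous monotone operator on a convex level set satisfying Slater's condition and countably many nonexpansive self-mappings of the space, and a common solution is assumed to exist. Suppose that the second derivative of the squared norm is positive definite, bounded and uniformly continuous on the unit sphere. Then a Halpern method with explicit half-spaces converges strongly to the generalized projection of the starting point onto the solution set. A second method also uses finitely many evaluations per step, but has no closed form. It converges strongly in every Hardy space $H^p$, $1<p<\infty$, and in every separable, uniformly convex and uniformly smooth space after a suitable, arbitrarily small change of norm. Hence Opial's condition, which fails in $H^p$ for $p\ne2$, is not necessary for solving the problem. Both methods probe the data along a dense sequence, and no rate of convergence is claimed.

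**Keywords:** Halpern iteration; relaxed projection; variational inequality; nonexpansive mapping; Opial's condition; sunny retraction; Hardy space

**MSC:** 47H09; 47J25; 46B20; 65K15

## 1. Introduction

Consider a real Banach space $E$ with dual $E^*$, a nonempty closed convex set $C\subseteq E$ and a monotone operator $A:C\to E^*$. The variational inequality problem asks for $x^*\in C$ with

$$\langle x-x^*,Ax^*\rangle\ge0\qquad\forall x\in C,$$

and $VI(C,A)$ stands for its solution set. Given mappings $S_i:E\to E$ with fixed point sets $F(S_i)$, we study the problem of finding a point of

$$\Omega=VI(C,A)\cap F,\qquad F=\bigcap_{i=1}^\infty F(S_i).\tag{1}$$

Relaxed projection methods replace a difficult convex set by half-spaces containing it. Fukushima [1] used this device for variational inequalities, and Censor et al. [2] combined it with the extragradient method. Liu [3] and Khan et al. [4] proposed Halpern versions for problem (1) in Banach spaces. In both papers the mappings are *relatively* nonexpansive. Such a mapping satisfies $\phi(y,Sx)\le\phi(y,x)$ for $y\in F(S)$, where $\phi$ is the Lyapunov functional. This inequality is affine in $y$, so each evaluation supplies a half-space.

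For a *nonexpansive* mapping, that is, one with $\|Sx-Sy\|\le\|x-y\|$, an evaluation gives instead

$$F(S)\subseteq\{y:\|y-Sx\|\le\|y-x\|\}.\tag{2}$$

Outside Hilbert spaces this region need not be convex. Xu [5] avoided it as follows.

**Theorem 1** ([5])**.** *Let $E$ be smooth and uniformly convex, let $C$ be nonempty, bounded, closed and convex, and let $S:C\to C$ be nonexpansive. For $x_1\in C$ and $t_n\in(0,1)$ with $t_n\to0$, put*

$$\begin{cases}C_n=\overline{\operatorname{co}}\{y\in C:\|y-Sy\|\le t_n\|x_n-Sx_n\|\},\\ D_n=\{y\in C:\langle x_n-y,Jx_1-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{C_n\cap D_n}x_1.\end{cases}$$

*Then $x_n\to\Pi_{F(S)}x_1$.*

Related schemes appear in [6,7]. Their drawback is that a single set $C_n$ depends on all the values of $S$. Outer approximation of $F(S)$ from finitely many values is well understood in Hilbert spaces [8]. In finite-dimensional $\ell^p$ spaces, the regions (2) have been used directly to approximate fixed points [9].

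In infinite dimensions there is a further difficulty. The inequalities (2) control the asymptotic center of a sequence of candidate solutions, whereas half-spaces control its weak limit. In uniformly convex and uniformly smooth spaces, the two associated notions of convergence agree exactly when Opial's condition holds [10,11]. One might therefore expect problem (1) to be solvable from evaluations only under that condition.

We show that this is not so. Our results, all under Conditions (A1), B and C of Section 3, are the following.

1. If the squared norm has a positive definite second derivative that is bounded and uniformly continuous on the unit sphere, an explicit half-space method converges strongly to $\Pi_\Omega x_1$ (Theorem 2). This covers $H^p$ for $2\le p<\infty$.
2. A second, non-explicit method converges under a hypothesis on the nonzero directions of $E$ that is strictly weaker than Opial's condition (Theorem 3).
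3. This hypothesis holds in $H^p$ for all $1<p<\infty$ (Theorem 4). It also holds for a dense set of uniformly convex and uniformly smooth norms on $E$ (Theorem 5).

As far as we know, these are the first methods with finitely many evaluations per step that solve (1) for arbitrary nonexpansive mappings in a space failing Opial's condition. Section 5 illustrates why some hypothesis on the norm is needed.

The proofs rest on two observations. First, $F$ is convex, so the nonconvex constraints can be linearized along segments of $F$. Under the hypothesis in item 1, the resulting half-spaces recover each bounded part of $F$ unless $F$ is a point or an interval. Second, in those two cases the sunny retraction onto $F$ corrects the remaining error, and Halpern's iteration computes this retraction.

Several ingredients are borrowed. Accumulating cuts is the shrinking projection idea of Takahashi et al. [12]. Linearizing nonconvex constraints that describe a convex set goes back at least to Lasserre [13]. Second derivatives of norms are an established tool in the study of contractive linear projections [14].

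## 2. Preliminaries

In this section $X$ is any uniformly convex and uniformly smooth real Banach space. Its normalized duality mapping $J$ is the derivative of $\frac12\|\cdot\|^2$. It satisfies $J(sx)=sJx$ for $s\in\mathbb R$ and is uniformly continuous on bounded sets. The functional

$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$$

is convex in $y$, and $\phi(y,x)\ge(\|y\|-\|x\|)^2$. The generalized projection $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ over a nonempty closed convex set $D$. *Opial's condition* says that $\liminf\|w_n-w\|<\liminf\|w_n-y\|$ whenever $w_n\rightharpoonup w$ and $y\ne w$.

**Lemma 1** ([15])**.** *For $y\in D$, we have $\phi(y,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(y,x)$. For bounded sequences, $\phi(y_n,w_n)\to0$ implies $\|y_n-w_n\|\to0$.*

**Definition 1.** A *retract* of $X$ is a nonempty set of the form $F(T)$, where $T:X\to X$ is nonexpansive.

Retracts are closed and convex.

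**Lemma 2** ([16–18])**.** *Let $D=F(T)$ be a retract and $u\in X$.*

*(i) There is exactly one point $Q_Du\in D$ such that*
$$\langle u-Q_Du,J(y-Q_Du)\rangle\le0\qquad\forall y\in D.\tag{3}$$
*The mapping $Q_D$, called the sunny retraction, is nonexpansive and fixes every point of $D$.*

*(ii) The solution $p_\lambda$ of $p_\lambda=\lambda u+(1-\lambda)Tp_\lambda$ tends to $Q_Du$ as $\lambda\downarrow0$.*

*(iii) Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then every sequence with $y_{n+1}=\alpha_nu+(1-\alpha_n)Ty_n$ tends to $Q_Du$.*

**Lemma 3** ([19])**.** *If nonexpansive mappings $S_i:X\to X$ have a common fixed point, then $T=\sum_{i\ge1}2^{-i}S_i$ is nonexpansive and $F(T)=\bigcap_iF(S_i)$.*

**Lemma 4.** *There is a continuous nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ with $\theta(0)=0$, depending only on $X$, such that*
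$$\|y-Ty\|\le d\,\theta(\|a-Ta\|/d)$$
*whenever $T:X\to X$ is nonexpansive, $q\in F(T)$, $d>0$, $\|q-a\|\le d$ and $y\in[a,q]$.*

**Proof.** Bruck [20] gives a continuous, strictly increasing, convex function $\gamma$ with $\gamma(0)=0$ such that
$$\gamma\big(\|tUx+(1-t)Ux'-U(tx+(1-t)x')\|\big)\le\|x-x'\|-\|Ux-Ux'\|$$
for all nonexpansive $U$, all $x,x'$ in the unit ball and all $t\in[0,1]$. Translate and rescale, and use $\|q-a\|-\|q-Ta\|\le\|a-Ta\|$. This gives the claim with $\theta(\tau)=\tau+\gamma^{-1}(\tau)$. $\square$

**Lemma 5** (Minty; see [21])**.** *If $A$ is monotone and continuous on a closed convex set $C$, then*
$$VI(C,A)=\{y\in C:\langle y-p,Ap\rangle\le0\ \ \forall p\in C\}.$$

**Lemma 6** ([22])**.** *Let $s_n,b_n,c_n\ge0$ and $\alpha_n\in(0,1)$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n+c_n$. If $\sum\alpha_n=\infty$, $b_n\to0$ and $\sum c_n<\infty$, then $s_n\to0$.*

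Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\tilde X$ consists of bounded sequences $\tilde w=(w_n)$, with norm $\lim_{\mathcal U}\|w_n\|$, modulo sequences of norm zero. It is uniformly convex and uniformly smooth, its duality mapping acts termwise, and it contains $X$ as the constant sequences. We write $W\tilde w\in X$ for the weak limit of $w_n$ along $\mathcal U$.

## 3. Main Results

Our first algorithm uses the following assumptions.

**Condition A:**

- (A1) $E\ne\{0\}$ is separable, uniformly convex and uniformly smooth.
- (A2) $J$ is Fréchet differentiable on $E\setminus\{0\}$, its derivative $J'$ is bounded and uniformly continuous on the unit sphere, and $\langle h,J'(v)h\rangle>0$ for all nonzero $v,h\in E$.

**Condition B:**

- (B1) $C=\{x:g(x)\le0\}$, where $g:E\to\mathbb R$ is continuous, convex and negative somewhere.
- (B2) $A:C\to E^*$ is monotone and continuous.
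- (B3) The mappings $S_i:E\to E$ are nonexpansive, and $\Omega\ne\emptyset$.

**Condition C:**

- (C1) $\{\alpha_n\}$ is as in Lemma 2(iii), for example $\alpha_n=1/(n+1)$.
- (C2) The triples $(p_n,a_n,t_n)$ form a dense sequence in $\{(p,a,t)\in E\times E\times(0,1):p\ne a\}$.

Condition (A2) does not require a lower bound of the form $c\|h\|^2$. Homogeneity gives $J'(sv)=J'(v)$ for $s\neq0$, and $J'(v)v=Jv$. Integrating $J'$ along segments gives a continuous nondecreasing function $\omega$ with $\omega(0)=0$ and

$$\|J(v+h)-Jv-J'(v)h\|\le\|h\|\,\omega(\|h\|/\|v\|)\qquad(v\ne0).\tag{4}$$

Put
$$T=\sum_{i\ge1}2^{-i}S_i,\qquad T_n=\sum_{i=1}^n2^{-i}S_i+2^{-n}I,\qquad Q=Q_F.$$
Each $T_n$ is nonexpansive and fixes the points of $F=F(T)$. Moreover,

$$\|T_nx-Tx\|\le2^{1-n}\operatorname{dist}(x,F).\tag{5}$$

**Algorithm 1:**

**Step 0.** Choose $x_1\in E$. For $R\in\mathbb N$, let $B_R=\{y:\phi(y,x_1)\le R^2\}$. Set $n=1$.

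**Step 1.** If $g(p_n)>0$, take $\xi_n\in\partial g(p_n)$ and put
$$K_n=\{y:g(p_n)+\langle y-p_n,\xi_n\rangle\le0\}.$$
Otherwise put $K_n=\{y:\langle y-p_n,Ap_n\rangle\le0\}$.

**Step 2.** Let $r_n=p_n-T_np_n$ and $e_n=a_n-p_n$. For $R\in\mathbb N$, with $d=R+\|x_1\|+\|a_n\|$, put
$$H_n^R=\big\{y:\langle r_n,\;Je_n+t_nJ'(e_n)(y-a_n)\rangle\le\varepsilon_n^R\big\},\tag{6}$$
where
$$\varepsilon_n^R=\|r_n\|\,t_nd\,\omega\Big(\frac{t_nd}{\|e_n\|}\Big)+(\|e_n\|+d)\,d\,\theta\Big(\frac{\|a_n-T_na_n\|}{d}\Big).$$

**Step 3.** Let $G_n^R=\bigcap_{k\le n}(K_k\cap H_k^R)$, and let $R_n$ be the least $R$ with $G_n^R\cap B_R\ne\emptyset$. Compute
$$z_n=\Pi_{G_n^{R_n}}x_1.$$

**Step 4.** Compute
$$x_{n+1}=\alpha_nz_n+(1-\alpha_n)T_nx_n.$$
Increase $n$ by one and repeat from Step 1.

**Remark 1.** Step 3 projects onto an intersection of $2n$ half-spaces, possibly degenerate, and only their offsets depend on $R$. No step size or Lipschitz constant of $A$ occurs. We evaluate $A$ only on $C$, which is why (B1) includes Slater's condition. We do not use the convergence analysis of [4]. Its estimate (5) discards a term $\langle p-y_n,Ap\rangle$ whose sign is guaranteed only for $y_n\in C$.

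The half-spaces need not recover $F$. It is enough that they confine the limit of $z_n$ to the set

$$\widehat F=\{z\in E:Qz\in[z,a]\text{ for every }a\in F\}.$$

**Lemma 7.** *If $F$ is a singleton, then $\widehat F=E$. If the affine hull of $F$ is a line, then $\widehat F$ is that line. In all other cases $\widehat F=F$. In particular, $\widehat F$ is closed and convex.*

**Proof.** The singleton case and the inclusion $F\subseteq\widehat F$ are immediate. If $z\in\widehat F\setminus F$, then all of $F$ lies on the line through $z$ and $Qz$. Conversely, if $z$ and $F$ lie on one line, (3) says that $Qz$ is between $z$ and each $a\in F$. $\square$

**Lemma 8.** *Assume (A1), B and C. Run Algorithm 1 with any closed convex sets $H_n^R$ such that, for every $R$,*
$$F\cap B_R\ \subseteq\ \bigcap_{n\ge1}H_n^R\ \subseteq\ \widehat F.\tag{7}$$
*Then the iteration is well defined, and $x_n\to x^\dagger=\Pi_\Omega x_1$.*

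**Proof.** We first check that $\bigcap_nK_n=VI(C,A)$. The inclusion $\supseteq$ follows from the subgradient inequality and Lemma 5. Let $y\in\bigcap_nK_n$. If $g(y)>0$, take a subsequence $p_{n_k}\to y$. The subgradients are locally bounded, so $y\notin K_{n_k}$ for large $k$, a contradiction. Thus $y\in C$. Since $C$ has interior points, the $p_n$ belonging to $C$ are dense in $C$. Continuity of $A$ and Lemma 5 give $y\in VI(C,A)$.

If $R^2\ge\phi(x^\dagger,x_1)$, then $x^\dagger\in G_n^R\cap B_R$. Hence $R_n$ exists and is bounded. It is nondecreasing, so it eventually equals a constant $R$. We have
$$\phi(z_n,x_1)\le\phi(x^\dagger,x_1).\tag{8}$$
Indeed, if $x^\dagger\in B_{R_n}$, then $x^\dagger\in G_n^{R_n}$. Otherwise $\phi(z_n,x_1)\le R_n^2<\phi(x^\dagger,x_1)$.

For large $m>n$, Lemma 1 gives
$$\phi(z_m,z_n)\le\phi(z_m,x_1)-\phi(z_n,x_1).$$
Thus $\phi(z_n,x_1)$ converges and $\{z_n\}$ is Cauchy. Its limit $z$ lies in every $G_n^R$, and hence in $VI(C,A)\cap\widehat F$.

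Since $x^\dagger\in F$, we have $Qz\in[z,x^\dagger]$. Both endpoints belong to the convex set $VI(C,A)$, so $Qz\in\Omega$. By (8) and convexity, $\phi(Qz,x_1)\le\phi(x^\dagger,x_1)$. Therefore $Qz=x^\dagger$.

Finally, let $y_1=x_1$ and $y_{n+1}=\alpha_nz+(1-\alpha_n)Ty_n$. Then $y_n\to Qz$ by Lemma 2, and
$$\|x_{n+1}-y_{n+1}\|\le(1-\alpha_n)\|x_n-y_n\|+\alpha_n\|z_n-z\|+\|T_ny_n-Ty_n\|.$$
The last term is summable by (5). Lemma 6 completes the proof. $\square$

We now verify the two inclusions in (7) for the half-spaces (6).

**Lemma 9.** *The half-spaces (6) contain $F\cap B_R$.*

**Proof.** Let $y\in F\cap B_R$, so that $\|y-a_n\|\le d$. Put $y'=a_n+t_n(y-a_n)$. Nonexpansiveness of $T_n$ gives
$$\langle(y'-T_ny')-r_n,J(y'-p_n)\rangle\ge0.$$
By Lemma 4,
$$\langle r_n,J(e_n+t_n(y-a_n))\rangle\le\|y'-T_ny'\|\,\|y'-p_n\|\le d\,\theta\Big(\frac{\|a_n-T_na_n\|}{d}\Big)(\|e_n\|+d).$$
Apply (4) to the left side. $\square$

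For a closed convex set $D$ and $q\in D$, let
$$D_q=\overline{\bigcup_{s>0}s^{-1}(D-q)}$$
be the tangent cone. The next two lemmas do not use (A2).

**Lemma 10.** *Let $D$ be a retract of a uniformly convex and uniformly smooth space $X$, and let $q\in D$. Then $D_q$ is a retract, and*
$$Q_{D_q}u=\lim_{s\downarrow0}\frac{Q_D(q+su)-q}{s}\qquad(u\in X).$$

**Proof.** Denote the quotient by $P_su$. The mapping $P_s$ is nonexpansive, takes values in $D_q$, and fixes the points of $s^{-1}(D-q)$. These sets contain $0$ and increase as $s\downarrow0$. The pointwise weak limit of $P_{1/n}$ along $\mathcal U$ is therefore a nonexpansive retraction onto $D_q$.

Put $v=Q_{D_q}u$ and $v_s=P_su$, and choose $y_s\in s^{-1}(D-q)$ with $y_s\to v$. By (3),
$$\langle u-v,J(v_s-v)\rangle\le0,\qquad\langle u-v_s,J(y_s-v_s)\rangle\le0.$$
Hence
$$\begin{aligned}\|v-v_s\|^2&=\langle u-v_s,J(v-v_s)\rangle+\langle u-v,J(v_s-v)\rangle\\&\le\langle u-v_s,J(v-v_s)-J(y_s-v_s)\rangle.\end{aligned}$$
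Since $\|v_s\|\le\|u\|$, uniform continuity of $J$ shows that the right side tends to zero. $\square$

**Lemma 11.** *If $z\notin\widehat F$, there is $q\in F$ for which*
$$v=Q_{F_q}(z-q)\qquad\text{and}\qquad b=z-q-v$$
*are both nonzero. Moreover, $\langle b,Jv\rangle=0$.*

**Proof.** Choose $a\in F$ with $Qz\notin[z,a]$. Let $y_0$ be the point of $F\cap[z,a]$ nearest to $z$. Then $y_0\ne z$ and $Qy_0=y_0\ne Qz$. By continuity there is $y\in[z,y_0)$ with $q:=Qy\ne Qz$. Note that $y\notin F$.

If $v=0$, then (3) for $F_q$ shows that $q=Qz$, which is false.

If $b=0$, then $z-q\in F_q$. Also $a-q\in F_q$, so $y-q\in F_q$ by convexity. But (3) for $q=Qy$ gives $\langle y-q,Jh\rangle\le0$ for every $h\in F_q$. Taking $h=y-q$ yields $y=q\in F$, which is also false.

For the last assertion, test (3) for $F_q$ at $0$ and at $2v$. $\square$

**Lemma 12.** *For every $R$, the half-spaces (6) satisfy $\bigcap_nH_n^R\subseteq\widehat F$.*

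**Proof.** Fix $z\notin\widehat F$ and take $q,v,b$ from Lemma 11. Let $\Delta(p,a,t)$ be the left side minus the right side of the inequality in (6), with $y=z$ and with $(p,a,t,T)$ in place of $(p_n,a_n,t_n,T_n)$. It suffices to find one triple with $\Delta>0$. A subsequence of $(p_n,a_n,t_n)$ converges to that triple, and then (5) and continuity show that $z\notin H_n^R$ for some $n$.

Put $d=R+\|x_1\|+\|q\|$. For $v'\ne0$ and $\tau\in(0,1)$, write $b'=z-q-v'$ and define
$$\Gamma(v',\tau)=\langle b',-Jv'+\tau J'(v')(z-q)\rangle-\|b'\|\,\tau d\,\omega(\tau d/\|v'\|).$$
Since $z-q=v+b$, $J'(v)v=Jv$ and $\langle b,Jv\rangle=0$,
$$\Gamma(v,\tau)=\tau\big[\langle b,J'(v)b\rangle-\|b\|\,d\,\omega(\tau d/\|v\|)\big].$$
By (A2) we can fix $\tau$ so that this is positive. Then $\Gamma(v',\tau)>0$ for all $v'$ near $v$.

For $s,\lambda\in(0,1)$, let $p$ solve
$$p=\lambda\big(q+s(z-q)\big)+(1-\lambda)Tp,$$
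and write $p=q+sv'$. By Lemmas 10 and 2(ii), choosing first $s$ and then $\lambda$ small makes $v'$ as close to $v$ as we wish. We have
$$q-p=-sv',\qquad p-Tp=\frac{\lambda s}{1-\lambda}\,b',\qquad Tq=q.$$
Consequently
$$\Delta(p,q,s\tau)=\frac{\lambda s^2}{1-\lambda}\,\Gamma(v',\tau)>0.\qquad\square$$

**Theorem 2.** *Under Conditions A–C, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $\Pi_\Omega x_1$.*

**Proof.** Lemmas 9 and 12 give (7), so Lemma 8 applies. $\square$

Our second algorithm dispenses with second derivatives. It keeps every point that the values seen so far cannot exclude.

**Algorithm 2:** Proceed as in Algorithm 1, with Step 2 replaced by the following.

**Step 2′.** Let $D_n$ be the union of the sets $F(U)$ over all nonexpansive $U:E\to E$ such that $Up_k=T_np_k$ for $k\le n$. Put
$$H_n^R=\overline{\operatorname{co}}\,(D_n\cap B_R).$$

These sets are determined by finitely many evaluations, although we have no closed formula for them.

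**Definition 2.** A vector $v\in E$ is *regular* if $W(\mathcal D)\subseteq\mathcal D$ for every retract $\mathcal D$ of $\tilde E$ that is a cone, contains the line $\mathbb Rv$, and satisfies $Q_{\mathcal D}(E)\subseteq E$.

For such a cone, write $P=Q_{\mathcal D}$. Since $\mathcal D+\mathbb Rv=\mathcal D$, uniqueness in (3) gives $P(x+sv)=Px+sv$. Therefore

$$P0=0,\qquad\|v+t(Px-Py)\|\le\|v+t(x-y)\|\quad(x,y\in\tilde E,\ t\in\mathbb R).\tag{9}$$

**Remark 2.** Under (A1) and Opial's condition every vector is regular. Indeed, if $\tilde w\in\mathcal D$ and $w=W\tilde w$, then $\|\tilde w-Pw\|\le\|\tilde w-w\|$. Passing to a subsequence that realizes these two norms and the weak limit gives $Pw=w$.

**Theorem 3.** *Assume (A1), B and C. Suppose that either*

*(i) every nonzero vector of $E$ is regular, or*

*(ii) $F$ contains a line whose direction is regular.*

*Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $\Pi_\Omega x_1$.*

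**Proof.** Taking $U=T_n$ gives the first inclusion in (7). Suppose that the second fails at a point $z'$. By Lemma 7 there is $f\in E^*$ with $\langle z',f\rangle>\sup_{\widehat F}f$. Choose $w_n\in D_n\cap B_R$ with $\langle w_n,f\rangle\ge\langle z',f\rangle-1/n$. Then $z=W\tilde w$ lies outside $\widehat F$. Take $q,v,b$ for this $z$ from Lemma 11.

Let $U_n$ be a mapping as in Step 2′ that fixes $w_n$. By (5) and density of $\{p_k\}$, we have $U_n\to T$ pointwise. Thus $\tilde T(y_n)=(U_ny_n)$ defines a nonexpansive mapping of $\tilde E$ that agrees with $T$ on $E$. Its fixed point set $\mathcal F$ contains $F$ and $\tilde w$.

For $u\in E$, the paths in Lemma 2(ii) for $T$ and $\tilde T$ coincide. Hence $Q_{\mathcal F}=Q_F$ on $E$. Applying Lemma 10 twice, and writing $\mathcal D=(\mathcal F_q)_v$, we obtain
$$Q_{\mathcal F_q}=Q_{F_q}\quad\text{and}\quad Q_{\mathcal D}=Q_{(F_q)_v}\qquad\text{on }E.$$

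In case (i), the cone $\mathcal D$ contains $\mathcal F_q-v$. In particular it contains $\pm v$ and $\tilde w-q-v$. Regularity of $v$ gives $b=W(\tilde w-q-v)\in\mathcal D$, so $Q_{\mathcal D}b=b$. On the other hand, (3) gives $Q_{F_q}(v+sb)=v$ for all $s>0$. Lemma 10 then gives $Q_{\mathcal D}b=0$. This contradicts $b\ne0$.

In case (ii), the closed convex set $F$ also contains the parallel line through $q$. So Definition 2 applies to $\mathcal F_q$ and gives $z-q\in\mathcal F_q$. Then $v=z-q$, and again $b=0$.

Thus (7) holds, and Lemma 8 applies. $\square$

## 4. Applications

### 4.1. Twice Differentiable Norms

**Lemma 13.** *Assume (A1). If $J$ is Fréchet differentiable at $v$ and $\langle h,J'(v)h\rangle>0$ for all $h\ne0$, then $v$ is regular.*

**Proof.** Put $[h]^2=\langle h,J'(v)h\rangle$. Uniformly for bounded $h$,
$$t^{-2}\big(\|v+th\|^2+\|v-th\|^2-2\|v\|^2\big)\to2[h]^2\qquad(t\to0).$$
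Let $\tilde w\in\mathcal D$ and $w=W\tilde w$. By (9),
$$\lim_{\mathcal U}[w_n-Pw]^2\le\lim_{\mathcal U}[w_n-w]^2.$$
Since $[\cdot]^2$ is a continuous quadratic form, the left side equals the right side plus $[w-Pw]^2$. Hence $Pw=w$. $\square$

Below, $L^p$ is real or complex Lebesgue space on the unit circle with normalized measure $m$, and $H^p$ is the Hardy subspace of complex $L^p$. All are regarded as real Banach spaces. If $v\in H^p$ is nonzero, then $\log|v|$ is integrable, so $v\ne0$ almost everywhere [23].

For $p\ge2$, Hölder's inequality shows that the second derivative of $\int|x|^p\,dm$ is bounded and uniformly continuous on bounded sets. The same then holds for $J'$ on the unit sphere. If $\|v\|=1$, $v\ne0$ almost everywhere, $\eta=h/v$ and $d\nu=|v|^p\,dm$, then

$$\begin{aligned}\langle h,J'(v)h\rangle&=\int\big[(p-1)(\operatorname{Re}\eta)^2+(\operatorname{Im}\eta)^2\big]d\nu-(p-2)\Big(\int\operatorname{Re}\eta\,d\nu\Big)^2\\&\ge\int|v|^{p-2}|h|^2\,dm.\end{aligned}\tag{10}$$

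**Corollary 1.** *Under Conditions B and C, Algorithm 1 converges strongly in each of the following spaces. None of them satisfies Opial's condition.*

*(a) $H^p$, $2<p<\infty$.*

*(b) Real $L^p$, $2<p<\infty$, with the norm $(\|x\|_p^2+\varepsilon\|x\|_2^2)^{1/2}$, for any $\varepsilon>0$.*

*(c) Real $\ell^2$ with the norm $\big(\|x\|_2^4+\varepsilon x_1\sum_{k\ge2}x_k^3\big)^{1/4}$, for sufficiently small $\varepsilon>0$.*

**Proof.** In (a), Condition A follows from (10). In (b), the added term preserves uniform convexity and smoothness, and adds $\varepsilon\|h\|_2^2$ to the nonnegative form $\langle h,J'(v)h\rangle$. In (c), the squared norm has second derivative $2I+O(\varepsilon)$, uniformly off the origin, and bounded third derivative on the sphere. So Theorem 2 applies in all three cases.

For any $p\ne2$, let $f(\zeta)=\zeta+\delta\zeta^2$ with $\delta>0$ small. Then
$$\frac{d}{dc}\Big|_{c=0}\|f+c\|_p^p=p\operatorname{Re}\int|f|^{p-2}f\,dm=\frac{p(p-2)}2\,\delta+O(\delta^2)\ne0.$$
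Thus $\|f+c\|_p<\|f\|_p$ for some real $c$. The functions $w_n(\zeta)=f(\zeta^n)$ are weakly null in $H^p$, and
$$\|w_n+c\|_p=\|f+c\|_p<\|f\|_p=\|w_n\|_p.\tag{11}$$
Hence Opial's condition fails in $H^p$. For (b), argue in the same way with a real step function $f$ such that $\int f\,dm=0$ and $\int|f|^{p-2}f\,dm\ne0$. In (c), the coordinate vectors satisfy $\|e_n\|=1$ and $\|e_n+ce_1\|^4=(1+c^2)^2+\varepsilon c<1$ for $n\ge2$ and small $c<0$. $\square$

### 4.2. Hardy Spaces

For $1<p<2$, the space $H^p$ is two-uniformly convex and uniformly smooth, as assumed in [3,4]. It fails Opial's condition by (11). Lemma 13 is no longer available, since the second derivative is an unbounded form. We handle this by truncation.

**Theorem 4.** *Let $1<p<\infty$, and let $E=H^p$ or $E=L^p$. Every $v\in E$ that is nonzero almost everywhere is regular. Consequently, under Conditions B and C, Algorithm 2 converges strongly to $\Pi_\Omega x_1$ in $H^p$. It also does so in $L^p$ whenever $F$ contains a line whose direction is nonzero almost everywhere.*

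**Proof.** The convergence statements follow from the first assertion and Theorem 3. For $p\ge2$, that assertion follows from (10) and Lemma 13. Let $p<2$, and let $\mathcal D$ and $P$ be as in Definition 2 and (9).

*Step 1: an auxiliary Hilbert norm.* Put $d\nu=|v|^p\,dm$. For $t>0$, $\eta\in\mathbb C$ and $y\in L^p$, define
$$\psi_t(\eta)=t^{-2}\big(|1+t\eta|^p+|1-t\eta|^p-2\big),\qquad\Psi_t(y)=\int\psi_t(y/v)\,d\nu.$$
Thus $\Psi_t(y)=t^{-2}(\|v+ty\|^p+\|v-ty\|^p-2\|v\|^p)$. Extend $\Psi_t$ to bounded sequences by taking limits along $\mathcal U$. By (9),
$$\Psi_t(Px-Py)\le\Psi_t(x-y).\tag{12}$$

As $t\to0$, $\psi_t$ converges locally uniformly to the positive definite form
$$\psi_0(\eta)=p\big[(p-1)(\operatorname{Re}\eta)^2+(\operatorname{Im}\eta)^2\big].$$
The function $\psi_1$ is $C^1$ and positive off $0$. Inspecting it near $0$ and at infinity, and using $\psi_t(\eta)=t^{-2}\psi_1(t\eta)$, we find constants $c_1,c_2>0$ such that
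$$c_1\min\{|\eta|^2,t^{p-2}|\eta|^p\}\le\psi_t(\eta)\le c_2|\eta|^2,\qquad|\nabla\psi_t(\eta)|\le c_2|\eta|.\tag{13}$$

Let $\mathcal H=\{y:y/v\in L^2(\nu)\}$, with Hilbert norm $[y]^2=\int\psi_0(y/v)\,d\nu$ and real inner product $[\cdot,\cdot]$. It embeds continuously in $L^p$. For fixed $x\in\mathcal H$,
$$\Psi_t(y-x)-\Psi_t(y)\to[x]^2-2[x,y]\qquad(t\to0),\tag{14}$$
uniformly for $y$ in bounded subsets of $\mathcal H$. To see this, put $\xi=x/v$ and $\eta=y/v$. By (13), the integrands are bounded by $c_2|\xi|(|\xi|+|\eta|)$, and these bounds are uniformly integrable by the Cauchy–Schwarz inequality. The integrands converge uniformly on $\{|\xi|+|\eta|\le l\}$, whose complement has uniformly small measure for large $l$.

*Step 2: images of dominated sequences.* Let $\tilde y=(y_n)\in\tilde E$ satisfy $|y_n|\le M|v|$. Put $\tilde u=(u_n)=P\tilde y$ and $u=W\tilde u$. We claim that $u\in\mathcal D$.

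By (12) and (13), there is a constant $c_3$ with $\Psi_t(\tilde u)<c_3$ for all $t$. Let $j_n$ be the largest integer $j\le n$ with $\Psi_{1/j}(u_n)\le c_3$. It exists for $\mathcal U$-almost all $n$ and tends to infinity along $\mathcal U$. Put
$$u_n'=u_n\mathbf 1_{\{|u_n|\le j_n|v|\}},$$
with $u_n'=0$ when $j_n$ does not exist. By (13), $\{u_n'\}$ is bounded in $\mathcal H$, and
$$\|u_n-u_n'\|_p^p\le(c_3/c_1)\,j_n^{p-2}\to0\quad\text{along }\mathcal U.$$
We may therefore use $u_n'$ in place of $u_n$ in all limits. In particular, $u$ is the weak limit of $u_n'$ in $\mathcal H$. Hölder's inequality also shows that $\{|u_n'|^p\}$ is uniformly integrable.

Since $\Psi_t(Pu)\le\Psi_t(u)$, Fatou's lemma and (13) give $Pu\in\mathcal H$. Since $P\tilde u=\tilde u$, (12) gives $\Psi_t(\tilde u-Pu)\le\Psi_t(\tilde u-u)$. Subtract $\Psi_t(\tilde u)$ and apply (14) to get
$$[Pu]^2-2[Pu,u]\le-[u]^2.$$
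Hence $Pu=u$, as claimed.

*Step 3: truncation.* Let $\tilde w=(w_n)\in\mathcal D$ and $w=W\tilde w$. For $M>1$, put $y_n=\chi_nw_n$, where
$$|\chi_n|=\min\{1,M|v|/|w_n|\}.$$
In $L^p$, take $\chi_n\ge0$. In $H^p$, take the outer function with this modulus and with $\chi_n(0)>0$ [23]. Then $y_n\in E$ and $|y_n|\le M|v|$. Moreover,
$$\kappa_M:=\sup_n\|\chi_n-1\|_2\to0\qquad(M\to\infty).$$
In $L^p$, this holds because $\sup_nm\{|w_n|>M|v|\}\to0$. In $H^p$, it follows from
$$\|\chi_n-1\|_2^2\le2-2\exp\int\log|\chi_n|\,dm,\qquad-\log|\chi_n|\le\big(|w_n|+\big|\log|v|\big|-\log M\big)^+,$$
and the uniform integrability of $|w_n|+\big|\log|v|\big|$.

Put $\sigma_l=\lim_{\mathcal U}\int_{\{|w_n|>l\}}|w_n|^p\,dm$ and $\sigma=\lim_{l\to\infty}\sigma_l$. For a bounded sequence $\tilde h=(h_n)$ in $L^p$, put
$$\rho(\tilde h)=\lim_{l\to\infty}\lim_{\mathcal U}\big\|(h_n-w_n)\mathbf 1_{\{|w_n|\le l\}}\big\|_p.$$
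The sets $\{|w_n|>l\}$ have uniformly small measure for large $l$. This has two consequences. First, testing against functions in the dual Lebesgue space gives $\|W\tilde h-w\|\le\rho(\tilde h)$. Second, if $\{|h_n|^p\}$ is uniformly integrable, then
$$\|\tilde h-\tilde w\|^p=\rho(\tilde h)^p+\sigma.$$

This identity applies to $\tilde y$ and, by Step 2, to $\tilde u=P\tilde y$. Since $\|\tilde u-\tilde w\|\le\|\tilde y-\tilde w\|$, we obtain, for every $l$,
$$\|u-w\|^p\le\rho(\tilde u)^p\le\rho(\tilde y)^p\le l^p\kappa_M^p+2^p(\sigma_l-\sigma).$$
Choosing first $l$ and then $M$ large makes the right side arbitrarily small. Since $u\in\mathcal D$ and $\mathcal D$ is closed, $w\in\mathcal D$. $\square$

For example, the $L^p$ statement applies when every $S_i$ commutes with the addition of real constants.

### 4.3. Small Changes of the Norm

By (11), every norm sufficiently close to that of $H^p$, $p\ne2$, fails Opial's condition. So Opial norms are not dense in general. The norms covered by Theorem 3 are always dense.

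**Theorem 5.** *Let $E$ satisfy (A1), and let $\varepsilon>0$. There is a uniformly convex and uniformly smooth norm $N$ on $E$, with $\|x\|\le N(x)\le(1+\varepsilon)\|x\|$, for which every nonzero vector is regular. Hence Algorithm 2 converges strongly in $(E,N)$ under Conditions B and C, with nonexpansiveness measured in $N$.*

**Proof.** By Remark 2 we may assume that $\dim E=\infty$. Let $\{f_k\}$ be dense in the unit sphere of $E^*$, with each value repeated infinitely often. Put $\varepsilon_k=\varepsilon2^{-k^2-1}$, $N_0=\|\cdot\|$, and
$$\pi_k(x)=\big(\langle x,f_k\rangle^2+\delta_k^4\|x\|^2\big)^{1/2},\qquad N_k=N_{k-1}+\varepsilon_k\pi_k.$$
Here $\delta_k\in(0,1/k)$ is chosen so small that
$$\|N_{k-1}'(x)-N_{k-1}'(y)\|\le\varepsilon_k/k\quad\text{if }\|x\|,\|y\|\ge1/k\text{ and }\|x-y\|\le k\delta_k.\tag{15}$$
This is possible because each derivative
$$\pi_k'(x)=\frac{\langle x,f_k\rangle f_k+\delta_k^4Jx}{\pi_k(x)}\tag{16}$$
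is positively homogeneous of degree zero and uniformly continuous on the sphere.

Let $N=\lim N_k$. Since $\pi_k\le\sqrt2\,\|\cdot\|$ and $\|\pi_k'\|\le\sqrt2$, the stated bounds hold and $N_k'\to N'$ uniformly. So $N$ is uniformly smooth. It is uniformly convex, being the sum of a uniformly convex norm and a continuous seminorm.

*Claim.* Let $v,b\in E$ be nonzero, and let $\tilde w\in\tilde E$ satisfy $w=W\tilde w\notin\mathbb Rv$. Then the function
$$h(s)=\lim_{\mathcal U}\langle b,N'(w_n+sv)\rangle$$
is not identically zero.

Choose a value $f$ of $\{f_k\}$ that vanishes at neither $v$ nor $b$. After adding a multiple of $v$ to $\tilde w$, we may assume $\langle w,f\rangle=0$; still $\|\tilde w\|\ge\|w\|>0$. Let $k\to\infty$ through indices with $f_k=f$, and consider $h(\delta_k)-h(-\delta_k)$. By (16), the term $\varepsilon_k\pi_k$ contributes
$$\varepsilon_k\big(2\langle b,f\rangle\operatorname{sgn}\langle v,f\rangle+o(1)\big).$$
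The earlier terms contribute $o(\varepsilon_k)$ by (15). The later ones also contribute $o(\varepsilon_k)$, because $\sum_{j>k}\varepsilon_j=o(\varepsilon_k)$. This proves the claim.

From now on, $J$ and all retractions refer to $N$. Let $v\ne0$, let $\mathcal D$ and $P$ be as in Definition 2, and put $D=\mathcal D\cap E=P(E)$. Suppose that $\tilde w\in\mathcal D$ and $w=W\tilde w\notin D$.

Take $u\in E\setminus D$, and put $y=Pu$ and $b=u-y\ne0$. Testing (3) at $2y+sv$ and at $-sv$ gives $\langle b,J(y+sv)\rangle=0$ for all $s$. The claim, applied to a constant sequence, forces $y\in\mathbb Rv$. By continuity of $P$, the boundary of $D$ in $E$ lies in $\mathbb Rv$. The set $E\setminus\mathbb Rv$ is connected and contains $w\notin D$. Hence $D=\mathbb Rv$.

Now choose any nonzero $b\in E$ with $\langle b,Jv\rangle=0$. Then $P(\pm b)\in\mathbb Rv$, and (3) forces $P(\pm b)=0$. Applying (3) again gives $\langle b,J(\tilde w+sv)\rangle=0$ for all $s$. This contradicts the claim. Thus $v$ is regular. $\square$

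## 5. Example

We close with a resisting oracle argument, in the sense of [24], whose purpose is to show that (A1) alone is not enough.

**Example 1.** *Let $E=C$ be real $L^p$, $1<p<\infty$, $p\ne2$. There is a continuous affine monotone operator $A$ with the following property. For every deterministic method that accesses $S$ only through its values, some linear nonexpansive $S$ has $VI(C,A)\cap F(S)\ne\emptyset$, and yet the iterates do not converge weakly to a point of this set.*

Partition the circle into arcs $I_0,I_1,\dots$ of positive length, and let $m_j(x)$ be the mean of $x$ on $I_j$. For $j\ge1$, put $l_j=m_j-m_0$ if $j$ is odd and $l_j=m_j+m_0-1$ if $j$ is even. Let $A$ be the derivative of $\sum_j\beta_jl_j^2$, with sufficiently small weights $\beta_j>0$. All $l_j$ vanish at the constant $1/2$, so
$$VI(C,A)=\{x:l_j(x)=0\ \ \forall j\}.$$

Put $\kappa=1/(1+2^{p-1})$. Given finitely many queries, Lyapunov's convexity theorem provides a set $Y_j\subseteq I_j$ with $\int_{Y_j}x\,dm=\kappa\int_{I_j}x\,dm$ for $x=1$ and for each query $x$. The function
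$$h_j=2\cdot\mathbf 1_{Y_j}-\mathbf 1_{I_j\setminus Y_j}$$
has $m_j(h_j)=3\kappa-1\ne0$. The norm-one projection $P_jx=\langle x,Jh_j\rangle h_j/\|h_j\|^2$ vanishes at all the given queries.

Answer queries with $Sx=m_0(x)\mathbf 1_{I_0}+\sum_{j\text{ active}}P_jx$, starting with no active indices and in the *odd* mode. We may assume that the method outputs an iterate $x_n$ after each query, repeating iterates or queries if necessary. After each output, do the following.

- Switch from the odd to the even mode if $m_0(x_n)>2/3$, and from the even to the odd mode if $m_0(x_n)<1/3$.
- Activate the least inactive $j\ge1$ of the current parity, choosing $Y_j$ for all queries made so far.

The final $S$ is nonexpansive, because its summands act on disjoint arcs. It agrees with every answer given. If all odd indices are active, then $\mathbf 1_{I_0}+\sum_{j\text{ odd}}h_j/(3\kappa-1)$ is a common solution. If all even indices are active, then $\sum_{j\ge2\text{ even}}h_j/(3\kappa-1)$ is one. At least one of these cases occurs.

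If the mode is eventually odd, some even index stays inactive. Then every common solution has $m_0=1$, while eventually $m_0(x_n)\le2/3$. If the mode is eventually even, every common solution has $m_0=0$, while eventually $m_0(x_n)\ge1/3$. If the mode changes infinitely often, $m_0(x_n)$ diverges. The method fails in every case.

For $p>2$, Corollary 1(b) shows that this obstruction disappears when any positive multiple of $\|x\|_2^2$ is added to the squared norm.

## 6. Conclusions

We have given two strongly convergent methods for common solutions of a monotone variational inequality, on a level set with a Slater point, and a fixed point problem for countably many nonexpansive self-mappings. Both work in separable, uniformly convex and uniformly smooth spaces under an additional hypothesis on the norm. The first uses explicit half-spaces and requires (A2). The second requires only that the nonzero vectors be regular, which holds in all reflexive Hardy spaces and for a dense set of norms. Opial's condition is therefore not necessary for solving this problem from evaluations. We have not shown that regularity is necessary, and we do not have explicit half-spaces for $H^p$ with $1<p<2$.
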